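# VANISHING RESOLVENT PARAMETERS IN THE INERTIAL PROXIMAL AND CONTRACTION METHOD: A DICHOTOMY AND A SQUARE-ROOT LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial proximal and contraction method of Abuchu, Ugwunnadi and Narain seeks a common solution of a monotone inclusion and a fixed point problem. It uses anchoring weights $\alpha_n$ and the resolvent of a continuous pseudocontraction, with parameters $\lambda_n\le1$ and relaxations $\sigma_n$. We ask what it computes when $\lambda_n$ has no positive lower bound. We assume that a common solution exists, that $\inf\sigma_n>0$, and that the inertial terms are $o(\alpha_n)$.

In each finite dimension at least two, the method converges on every problem if and only if, relative to $\alpha_n$, either $\sigma_n\lambda_n$ has a finite mean or $\lambda_n^2$ has infinite mean. Only the second alternative guarantees a common solution, and in infinite dimensions it no longer guarantees convergence. For regular weights, such as $\alpha_n=(n+1)^{-a}$ with $0<a\le 1$, we characterize the sets of indices on which a positive lower bound for $\lambda_n$ ensures strong convergence to a common solution. When $\alpha_n=1/(n+1)$, the indices $\lfloor k^r\rfloor$ suffice for every $r\ge1$ in finite dimensions, but only for $r\le2$ in infinite dimensions. For strict pseudocontractions we obtain a necessary and sufficient condition valid in every nonzero Hilbert space.

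**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25.

**Keywords:** Monotone variational inclusion, pseudocontractive mapping, vanishing resolvent parameters, proximal and contraction method, strong convergence.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. Given a maximal monotone operator $\mathcal A:\mathcal H\to2^{\mathcal H}$, a monotone Lipschitz mapping $f$ and a continuous pseudocontraction $S$ on $\mathcal H$, consider the problem:

$$\text{Find } x\in\mathcal H \text{ such that } 0\in\mathcal Ax+f(x)\ \text{ and }\ Sx=x. \tag{1.1}$$

We write $\Omega$ for the solution set of the inclusion, $F(S)$ for the fixed point set, and $\Gamma:=\Omega\cap F(S)$.

Projection and contraction methods were developed for variational inequalities (see He [9] and Cai, Gu and He [6]). Zhang and Wang [15] extended them to (1.1) with nonexpansive $S$. A pseudocontraction is usually handled through its resolvent

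$$S_\lambda:=(I+\lambda(I-S))^{-1},$$

under the condition $\liminf\lambda_n>0$ (see Zegeye [14]).

In 2023, Abuchu, Ugwunnadi and Narain [1] combined these tools. With $T_n$ denoting one proximal and contraction step, their method reads

$$\begin{cases}\nu_n=(1-\alpha_n)\big(x_n+\theta_n(x_n-x_{n-1})\big),\\ y_n=T_n\nu_n,\\ x_{n+1}=(1-\sigma_n)y_n+\sigma_nS_{\lambda_n}y_n.\end{cases} \tag{1.2}$$

Their Theorem 3.7 asserts strong convergence to a point of $\Gamma$ for arbitrary $\lambda_n\in(0,1)$. Some restriction is needed, because $y_n-S_{\lambda_n}y_n\to0$ need not yield a fixed point when $\lambda_n\to0$. This leads to our question. *For which parameters does (1.2) converge, what is its limit, and how rarely may the resolvent be applied at full strength?*

For the proximal point method with one operator, Brézis and Lions [5] proved weak convergence when $\sum\lambda_n^2=\infty$. Two vanishing sequences also occur in hierarchical fixed point methods for nonexpansive mappings, where a limit of their ratio selects the problem being solved [7, 10, 13]. The closest work is the recent preprint [16], which identifies the scale $\alpha_n/\lambda_n^2$ for viscosity iterations with an equilibrium resolvent. Its Theorem 3.1 gives strong convergence under a condition on these quotients. The condition covers $\alpha_n/\lambda_n^2\to0$ and tolerates exceptional indices of finite total $\alpha$-weight.

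We work with sums over intervals of indices. Means, density and regular weights are defined in Definition 2.3. Under Assumption 3.1, which includes $\Gamma\neq\emptyset$ and inertial terms of size $o(\alpha_n)$, we prove the following.

1. If $2\le\dim\mathcal H<\infty$, then (1.2) converges on every problem exactly when $\sigma_n\lambda_n$ has a finite mean or $\lambda_n^2$ has infinite mean. We identify the limit in both cases. Every other choice of parameters fails on a planar problem (Theorems 3.5 and 3.6).

2. For strict pseudocontractions, in any nonzero Hilbert space, the exact condition is that $\sigma_n\lambda_n$ has a mean in $[0,\infty]$ (Corollary 3.8).

3. Suppose that the weights are regular and that $\lambda_n$ is known to be bounded away from zero only on a set $E$. In finite dimension at least two, convergence to a common solution is guaranteed exactly when the waiting time from $n$ to $E$ is $o(\alpha_n^{-1})$. In infinite dimensions it is guaranteed exactly when this time is $O(\alpha_n^{-1/2})$ outside sets of arbitrarily small density (Theorem 3.9).

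The third result rests on a sufficient condition that holds for arbitrary weights in every Hilbert space (Theorem 3.7). For general pseudocontractions in infinite dimensions, we do not classify every individual parameter sequence.

## 2. Preliminaries

We denote strong and weak convergence by $\to$ and $\rightharpoonup$. The metric projection onto a closed convex set $K$ is $P_K$, and its normal cone operator is $N_K$.

**Definition 2.1.** Let $S:\mathcal H\to\mathcal H$ and $B:=I-S$. The mapping $S$ is

(a) *pseudocontractive* if $B$ is monotone;

(b) *strictly pseudocontractive* if there is $c>0$ such that $\langle Bx-By,x-y\rangle\ge c\|Bx-By\|^2$ for all $x,y$.

**Lemma 2.2.** ([2, 4]) *Let $M$ be maximal monotone.*

(i) *The graph of $M$ is sequentially closed in the weak $\times$ strong topology, and $M^{-1}(0)$ is closed and convex. The resolvents of $M$ are everywhere defined and nonexpansive.*

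(ii) *If $B:\mathcal H\to\mathcal H$ is continuous and monotone, then $B$ and $M+B$ are maximal monotone.*

(iii) *For $q\in\operatorname{dom}M$, there is a Lipschitz curve $q(\cdot):[0,\infty)\to\operatorname{dom}M$ with $q(0)=q$ and $-\dot q(t)\in Mq(t)$ almost everywhere* [4, Théorème 3.1].

Fix $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For a sequence $\{r_n\}$ and a finite set $I$ of indices, write $r(I):=\sum_{n\in I}r_n$. In particular, $\lambda^2(I)=\sum_{n\in I}\lambda_n^2$. The *window* $W_n$ is the shortest integer interval that starts at $n$ and has $\alpha(W_n)\ge1$. Thus $\alpha(W_n)<2$.

**Definition 2.3.**

(a) A nonnegative sequence $\{r_n\}$ has *mean* $\rho\in[0,\infty]$ if $r(I_j)/\alpha(I_j)\to\rho$ for all intervals $I_j$ such that
$$\min I_j\to\infty,\qquad 0<\inf_j\alpha(I_j)\le\sup_j\alpha(I_j)<\infty .$$

(b) The *density* of $Z\subset\mathbb N$ is $\operatorname{dens}Z:=\limsup_n\alpha(Z\cap W_n)$.

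(c) The weights are *regular* if there is $\kappa$ such that $\max_{k\in W_n}\alpha_k\le\kappa\min_{k\in W_n}\alpha_k$ for all $n$.

Density is subadditive and vanishes on finite sets. If $r_n/\alpha_n\to\rho$, then $\{r_n\}$ has mean $\rho$. The weights $(n+1)^{-a}$, $0<a\le1$, are regular, since $W_n\subset[n,3n+2]$.

The next lemma is an interval form of the recursion lemma in Xu [12].

**Lemma 2.4.** *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\alpha_n)a_n+b_n$. Suppose that $\limsup_j b(I_j)\le0$ for all intervals with $\min I_j\to\infty$ and $\alpha(I_j)\le2$. Then $a_n\to0$.*

*Proof.* For $m\in W_n$, the numbers $\pi_k=\prod_{k<i\le m}(1-\alpha_i)$ increase to $\pi_m=1$. Hence $\sum_{k=n}^m\pi_kb_k$ is a convex combination of the sums $b([k,m])$, $n\le k\le m$. Therefore
$$a_{m+1}\le e^{-\alpha([n,m])}a_n+\varepsilon_n\qquad(m\in W_n),$$
where $\varepsilon_n\to0$. This gives convergence to zero first along the left endpoints of consecutive windows, and then along all indices. □

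**Lemma 2.5.** *Let $r_n\in[0,1]$, $\xi_1=1$ and*
$$\xi_{n+1}=(1-r_n)\big((1-\alpha_n)\xi_n+\alpha_n\big). \tag{2.1}$$
*If $\xi_n\to c$, then $\{r_n\}$ has mean $(1-c)/c$, understood as $\infty$ when $c=0$. If $c>0$, then also $r_n\to0$.*

*Proof.* We have $\xi_n\in[0,1]$ and $(c+o(1))r_n=\xi_n-\xi_{n+1}+\alpha_n(1-\xi_n)$. This proves the second assertion. Summation over $I_j$ gives $(c+o(1))r(I_j)=(1-c)\alpha(I_j)+o(1)$, which proves the first. □

## 3. Main results

**Assumption 3.1.**

(A1) $\mathcal A$ is maximal monotone, and $f:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz.

(A2) $S:\mathcal H\to\mathcal H$ is a continuous pseudocontraction, and $B:=I-S$.

(A3) $\Gamma\ne\emptyset$. We put $p^*:=P_\Gamma0$.

(A4) $\gamma\in(0,2)$, $\mu_n\in[\underline\mu,\overline\mu]\subset(0,1/L)$, and $0\le c_n=o(\alpha_n)$.

(A5) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\underline\sigma\le\sigma_n\le1$, and $\lambda_n\in[0,1]$. We put $s_n:=\sigma_n\lambda_n$.

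Compared with [1], we take the auxiliary convex set to be $\mathcal H$ and make the continuity of $S$ explicit. The condition $c_n=o(\alpha_n)$ is the one used in the proofs of [1], although it is printed there as $c_n=o(\sigma_n)$. We also admit $\lambda_n=0$, with $S_0=I$.

**Algorithm 3.2.** ([1]) Choose $x_0,x_1\in\mathcal H$. For $n\ge1$, perform the following steps.

**Step 1.** Choose $\theta_n\in[0,1]$ with $\theta_n\|x_n-x_{n-1}\|\le c_n$, and set
$$\nu_n=(1-\alpha_n)\big(x_n+\theta_n(x_n-x_{n-1})\big).$$

**Step 2.** Compute
$$u_n=(I+\mu_n\mathcal A)^{-1}(\nu_n-\mu_nf(\nu_n)),\qquad d_n=\nu_n-u_n-\mu_n(f(\nu_n)-f(u_n)),$$
$$y_n=\nu_n-\gamma\frac{\langle\nu_n-u_n,d_n\rangle}{\|d_n\|^2}\,d_n,$$
with $y_n=\nu_n$ if $d_n=0$.

**Step 3.** Compute
$$z_n=S_{\lambda_n}y_n,\qquad x_{n+1}=(1-\sigma_n)y_n+\sigma_nz_n.$$

A *schedule* is a sequence $(\alpha_n,\sigma_n,\lambda_n)$ satisfying (A5). A *run* of the schedule is any sequence $\{x_n\}$ generated by Algorithm 3.2, for any data satisfying (A1)–(A4).

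All our counterexamples use $f=0$, $\gamma=\mu_n=1$, $\theta_n=0$ and $x_0=x_1=0$. In that case
$$y_n=(I+\mathcal A)^{-1}\big((1-\alpha_n)x_n\big). \tag{3.1}$$

Below, $C$ denotes a constant that may depend on the run. We measure the length of an iteration by
$$\delta_n:=\|y_n-\nu_n\|+\lambda_n\|Bz_n\|.$$

**Lemma 3.3.** *Every run has the following properties.*

(i) *There is $c>0$ such that, for all $p\in\Omega$,*
$$\|x_{n+1}-p\|^2\le\|\nu_n-p\|^2-c\delta_n^2-2s_n\langle Bz_n,z_n-p\rangle. \tag{3.2}$$

(ii) *The sequences $\{x_n\}$ and $\{z_n\}$ are bounded, and $\|\nu_n-x_n\|\le C\alpha_n$. Both $\|x_{n+1}-x_n\|$ and $\|z_n-x_n\|$ are at most $\delta_n+C\alpha_n$. Every interval $I$ satisfies $\delta^2(I)\le C(1+\alpha(I))$.*

(iii) *Uniformly for $p$ in bounded subsets of $\Omega$,*
$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2-2\alpha_n\langle p,x_n-p\rangle-2s_n\langle Bp,z_n-p\rangle+o(\alpha_n). \tag{3.3}$$

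(iv) *If $k_j\to\infty$ and $\delta_{k_j}\to0$, all weak cluster points of $\{x_{k_j}\}$ lie in $\Omega$. If also $Bz_{k_j}\to0$, they lie in $\Gamma$.*

(v) *If $\operatorname{dens}\{n:\langle p^*,p^*-x_n\rangle>\varepsilon\}=0$ for every $\varepsilon>0$, then $x_n\to p^*$.*

*Proof.* We begin with the usual contraction estimates (compare [1, Lemma 3.4]). Put $\phi_n=\langle\nu_n-u_n,d_n\rangle$. Then $\phi_n\ge(1-\overline\mu L)\|\nu_n-u_n\|^2$ and $\|d_n\|\le2\|\nu_n-u_n\|$, so
$$\|\nu_n-u_n\|+\|d_n\|\le C\|y_n-\nu_n\|. \tag{3.4}$$
Since $d_n/\mu_n\in(\mathcal A+f)u_n$, we have $\langle d_n,\nu_n-p\rangle\ge\phi_n$ for $p\in\Omega$. Hence
$$\|y_n-p\|^2\le\|\nu_n-p\|^2-\frac{2-\gamma}{\gamma}\|y_n-\nu_n\|^2.$$
The identities $y_n=z_n+\lambda_nBz_n$ and $x_{n+1}=y_n-s_nBz_n$ give
$$\|x_{n+1}-p\|^2=\|y_n-p\|^2-2s_n\langle Bz_n,z_n-p\rangle-\sigma_n(2-\sigma_n)\lambda_n^2\|Bz_n\|^2.$$
This proves (i).

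Taking $p=p^*$, we obtain
$$\|x_{n+1}-p^*\|\le\|\nu_n-p^*\|\le(1-\alpha_n)\|x_n-p^*\|+\alpha_n\|p^*\|+c_n.$$
Thus $\{x_n\}$ is bounded. So is $\{z_n\}$, because $\|z_n-p^*\|\le\|y_n-p^*\|\le\|\nu_n-p^*\|$. Now $\nu_n=x_n-\alpha_nx_n+o(\alpha_n)$, and therefore
$$\|\nu_n-p\|^2=(1-2\alpha_n)\|x_n-p\|^2-2\alpha_n\langle p,x_n-p\rangle+o(\alpha_n).$$
Together with (3.2) and the monotonicity of $B$, this gives (iii). Summing (3.2) with $p=p^*$ gives the bound on $\delta^2(I)$. The other bounds in (ii) follow from the triangle inequality.

Part (iv) follows from (ii), (3.4) and Lemma 2.2, applied to $\mathcal A+f$ and to $B$. Part (v) follows from (3.3) with $p=p^*$ and Lemma 2.4. □

We next fix a measure of progress. Let $\Gamma_0$ consist of $p^*$ and those weak cluster points of the run that lie in $\Gamma$. This set is bounded and separable. Choose a dense sequence $\{p_i\}_{i\ge1}$ in it, and define
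$$D_n:=\sum_{i\ge1}2^{-i}\big(\|\nu_n-p_i\|^2-\|x_{n+1}-p_i\|^2\big).$$
Each summand is nonnegative by (3.2), and for all intervals $I$,
$$\delta_n^2\le CD_n,\qquad D(I)\le C(1+\alpha(I)). \tag{3.5}$$

The following lemma is our main tool in infinite dimensions. It carries information backwards from an index where the fixed point residual is small. The length of the intervening path need only be bounded; it need not tend to zero.

**Lemma 3.4.** *Let $n_j\le m_j$, $n_j\to\infty$ and $x_{n_j}\rightharpoonup q$. Suppose that*
$$\alpha([n_j,m_j])+D([n_j,m_j])\to0,\qquad Bz_{m_j}\to0.$$
*If either $\lambda([n_j,m_j))$ or $\delta([n_j,m_j))$ is bounded, then $q\in\Gamma$.*

*Proof.* Choose positive $\varepsilon_j\to0$ with $\delta_n\le\varepsilon_j^2$ on $[n_j,m_j]$. By Lemma 3.3(iv), any selection of one iterate from each of these intervals has all its weak cluster points in $\Omega$. In particular, $q\in\Omega$.

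**Step 1: shortening the intervals.** If $\lambda_n\ge\varepsilon_j$ for some $n\in[n_j,m_j)$, replace $m_j$ by the first such index. At that index $\|Bz_n\|\le\varepsilon_j$, so the hypotheses are preserved. We may thus assume that $s_n<\varepsilon_j$ on $[n_j,m_j)$.

For each $j$, put $t_n=s([n_j,n))$, and let $k_j(t)$ be the largest $n\in[n_j,m_j]$ with $t_n\le t$. We claim that, after passing to a subsequence and decreasing $m_j$ again,
$$\lim_{\tau\to\infty}\ \limsup_{j\to\infty}\|x_{m_j}-x_{k_j(\tau)}\|=0, \tag{3.6}$$
where $\tau$ ranges over the integers. This is immediate if $\{t_{m_j}\}$ has a bounded subsequence.

Otherwise $t_{m_j}\to\infty$, and the second alternative of the hypothesis holds. The functions $\ell_j(\tau):=\delta([n_j,k_j(\tau)))$ are then uniformly bounded and nondecreasing. By a diagonal argument, assume that $\ell_j(\tau)\to\ell(\tau)$ for each integer $\tau$, and put $\ell_\infty=\sup_\tau\ell(\tau)$. Choose integers $\tau_j\to\infty$ so slowly that $\tau_j<t_{m_j}$ and $\ell_j(\tau_j)\to\ell_\infty$. By monotonicity, also $\ell_j(\tau_j-1)\to\ell_\infty$.

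On the interval $[k_j(\tau_j-1),k_j(\tau_j))$ we consequently have
$$\sum s_n\ge1-\varepsilon_j,\qquad \sum s_n\|Bz_n\|\le\sum\delta_n\to0.$$
Replace $m_j$ by an index of this interval that minimizes $\|Bz_n\|$. Then $Bz_{m_j}\to0$ still holds. For fixed $\tau$ and large $j$, the index $k_j(\tau)$ is unchanged. By Lemma 3.3(ii), the upper limit in (3.6) is at most $\ell_\infty-\ell(\tau)$. This proves the claim.

**Step 2: comparison with a flow.** Let $q(\cdot)$ be the curve of Lemma 2.2(iii) for $B+N_\Omega$, starting at $q$. Then
$$h(t):=-\dot q(t)-Bq(t)\in N_\Omega(q(t))\quad\text{for almost every }t,$$
and $h$ is essentially bounded on bounded intervals. Fix $\tau$. For $n_j\le n<k_j(\tau)$, inequality (3.3) with $p=q(t_n)$ gives
$$\begin{aligned}\|x_{n+1}-q(t_{n+1})\|^2\le{}&\|x_n-q(t_n)\|^2-2s_n\langle Bq(t_n),z_n-q(t_n)\rangle\\&-2\int_{t_n}^{t_{n+1}}\langle\dot q(t),x_{n+1}-q(t)\rangle\,dt+C\alpha_n.\end{aligned}$$
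On these indices, $s_n$, $z_n-x_n$ and $x_{n+1}-x_n$ tend to zero uniformly. The functions $q(\cdot)$ and $Bq(\cdot)$ are uniformly continuous on $[0,\tau]$. Summing, and writing $K_\tau=q([0,\tau])$, we obtain
$$\operatorname{dist}^2(x_{k_j(\tau)},K_\tau)\le\|x_{n_j}-q\|^2+2\int_0^\tau\langle h(t),x_{k_j(t)}-q(t)\rangle_+\,dt+o(1).$$
For almost every $t$ the integrand tends to zero, because the weak cluster points of $\{x_{k_j(t)}\}$ lie in $\Omega$. Dominated convergence yields
$$\operatorname{dist}^2(x_{k_j(\tau)},K_\tau)\le\|x_{n_j}-q\|^2+o(1). \tag{3.7}$$

**Step 3: conclusion.** Pass to a subsequence with $x_{m_j}\rightharpoonup p$ and $\|x_{m_j}-p\|\to r$. Then $p\in\Gamma_0$ by Lemma 3.3(iv). For each $i$, the hypotheses give
$$\|x_{n_j}-p_i\|^2-\|x_{m_j}-p_i\|^2\to0.$$
By density, the same holds with $p$ in place of $p_i$. Consequently,
$$\|x_{n_j}-q\|^2\to r^2-\|q-p\|^2.$$
On the other hand, $\|x_{m_j}-y\|^2\to r^2+\|p-y\|^2$ for every $y$. Since $K_\tau$ is compact, $\liminf_j\operatorname{dist}(x_{m_j},K_\tau)\ge r$. Combining this with (3.6) and (3.7), and letting $\tau\to\infty$, we get $r^2\le r^2-\|q-p\|^2$. Hence $q=p\in\Gamma$. □

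For $0\le\rho<\infty$, put $p_\rho:=(I+\rho B+N_\Omega)^{-1}0$. This is the unique point of $\Omega$ such that
$$\langle p_\rho+\rho Bp_\rho,y-p_\rho\rangle\ge0\qquad(y\in\Omega). \tag{3.8}$$
For $\rho=0$ it equals $P_\Omega0$.

**Theorem 3.5.** *In any Hilbert space, if $\{\sigma_n\lambda_n\}$ has a finite mean $\rho$, then every run converges strongly to $p_\rho$.*

*Proof.* Write $p=p_\rho$, and let $I_j$ be intervals with $\min I_j\to\infty$ and $\alpha(I_j)\le2$. Every subinterval of $I_j$ is the difference of two intervals of $\alpha$-weight between $1$ and $4$, obtained by appending a window. Hence
$$\max\{|s(I)-\rho\alpha(I)|: I\text{ a subinterval of }I_j\}\to0. \tag{3.9}$$
In particular, $s(I_j)$ is bounded and $\max_{n\in I_j}(\alpha_n+s_n)\to0$.

Suppose that a bounded sequence $\{a_n\}$ satisfies $\limsup_j a_{k_j}\le0$ whenever $k_j\to\infty$ and $\delta_{k_j}\to0$. Then
$$\sum_{n\in I_j}(\alpha_n+s_n)(a_n)_+\to0. \tag{3.10}$$
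Indeed, given $\varepsilon>0$, there is $\varepsilon'>0$ such that $a_n\le\varepsilon$ for all large $n$ with $\delta_n\le\varepsilon'$. By Lemma 3.3(ii), only boundedly many indices of $I_j$ have $\delta_n>\varepsilon'$.

Consider the uniformly bounded linear functionals
$$\Phi_j(g):=\sum_{n\in I_j}(s_n-\rho\alpha_n)\langle g,x_n-p\rangle.$$
If $g\perp\Omega-p$, then $\Phi_j(g)\to0$ by Lemma 3.3(iv) and (3.10), applied to $a_n=|\langle g,x_n-p\rangle|$.

Now let $g=y-p$ with $y\in\Omega$. By (3.3), the positive increments of the bounded sequence $\|x_n-y\|^2$ are at most $C(\alpha_n+s_n)$. Its total variation on $I_j$ is therefore bounded in $j$. The same is true of $\|x_n-p\|^2$, and hence of $\langle g,x_n-p\rangle$. Summation by parts and (3.9) give $\Phi_j(g)\to0$.

These two kinds of vectors span a dense subspace, so $\Phi_j(Bp)\to0$. Finally,
$$\begin{aligned}&-\sum_{n\in I_j}\big(\alpha_n\langle p,x_n-p\rangle+s_n\langle Bp,z_n-p\rangle\big)\\&\qquad=-\sum_{n\in I_j}\alpha_n\langle p+\rho Bp,x_n-p\rangle-\Phi_j(Bp)-\sum_{n\in I_j}s_n\langle Bp,z_n-x_n\rangle.\end{aligned}$$
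The right side has nonpositive upper limit by (3.8), (3.10) and Lemma 3.3. Now apply (3.3) and Lemma 2.4. □

**Theorem 3.6.** *Let $2\le\dim\mathcal H<\infty$. Every run of a schedule converges if and only if one of the following holds:*

(I) *$\{\sigma_n\lambda_n\}$ has a finite mean $\rho$;*

(II) *$\{\lambda_n^2\}$ has infinite mean.*

*The limit is $p_\rho$ in case* (I) *and $p^*$ in case* (II)*. Every run converges to a point of $\Gamma$ if and only if* (II) *holds. Both necessity assertions remain valid in infinite dimensions.*

*Proof.* **Sufficiency.** Case (I) is Theorem 3.5. Assume (II) and fix $\varepsilon>0$. For large $n$, choose an interval $I=[m,n)$ with $\varepsilon\le\alpha(I)\le2\varepsilon$. As $n\to\infty$, the sum $\delta^2(I)$ stays bounded while $\lambda^2(I)\to\infty$. We can therefore choose $k=k(n)\in I$ with $\lambda_k>0$ and $\delta_k/\lambda_k\to0$.

Then $\delta_k\to0$ and $Bz_k\to0$. Lemma 3.3(iv) and compactness give $\operatorname{dist}(x_k,\Gamma)\to0$. By (3.2), the distance to $\Gamma$ increases by at most $C\alpha_i$ at step $i$. Hence $\limsup_n\operatorname{dist}(x_n,\Gamma)\le2C\varepsilon$. Since $\varepsilon$ is arbitrary, $\limsup_n\langle p^*,p^*-x_n\rangle\le0$, and Lemma 3.3(v) applies.

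**Necessity.** Suppose that every run converges. First take $\mathcal A=0$ and $S\equiv-e$, where $\|e\|=1$. Then $x_n+e=\xi_ne$, where (2.1) holds with $r_n=s_n/(1+\lambda_n)$. If $\xi_n\to0$, then $\{s_n\}$ has infinite mean by Lemma 2.5. If $\lim\xi_n>0$, the same lemma shows that $\lambda_n\to0$ and that (I) holds.

Next identify a plane in $\mathcal H$ with $\mathbb C$, and extend $\mathcal A$ and $B$ below by zero on its orthogonal complement. Let $\mathcal J$ be the set of nondecreasing $1$-Lipschitz functions $J:\mathbb R\to\mathbb R$ with $J(0)=0$. It is completely metrizable under locally uniform convergence. Each $J\in\mathcal J$ is the proximal mapping of a proper lower semicontinuous convex function $G$ on $\mathbb R$. Take
$$\mathcal A=\partial(G\circ\operatorname{Im}),\qquad Bx=-i(x+1).$$
The only common solution in the plane is $-1$. Writing $x_n+1=\xi_n+i\eta_n$, we obtain from (3.1)
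$$\xi_{n+1}+i\eta_{n+1}=\Big(1-r_n+\frac{is_n}{1+\lambda_n^2}\Big)\Big((1-\alpha_n)\xi_n+\alpha_n+iJ\big((1-\alpha_n)\eta_n\big)\Big), \tag{3.11}$$
where now $r_n=\sigma_n\lambda_n^2/(1+\lambda_n^2)$. All these points lie in the closed unit disc.

For $J\equiv0$, the sequence $\{\xi_n\}$ satisfies (2.1). Denote its limit by $c$. If $c=0$, Lemma 2.5 gives (II). In particular, (II) is necessary for every run to converge to a point of $\Gamma$.

It remains to exclude the case in which $c>0$ and $\{s_n\}$ has infinite mean. Here $\lambda_n\to0$ by Lemma 2.5. We consider two kinds of functions $J$.

*Case I: $J$ vanishes on some interval $[-\varepsilon,\varepsilon]$.* Then
$$|\eta_{n+1}|\le(|\eta_n|-\varepsilon)_++\lambda_n,$$
so eventually $|\eta_n|\le\varepsilon$. From then on $\{\xi_n\}$ obeys the recursion (2.1). The difference of two solutions of that recursion tends to zero, because $\sum\alpha_n=\infty$. Hence $\xi_n\to c$.

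*Case II: $J$ is the identity on some interval $[-\varepsilon,\varepsilon]$.* Then $p=-1+i\varepsilon$ belongs to $\Omega$, and $Bp=\varepsilon$. Since $\|z_n-x_{n+1}\|\le\lambda_n\to0$,
$$\langle Bp,z_n-p\rangle=\varepsilon\xi_{n+1}+o(1).$$
If $\liminf\xi_n>0$, summing (3.3) over $W_n$ shows that $s(W_n)$ is bounded. This contradicts the infinite mean. Thus $\liminf\xi_n\le0$.

Both kinds are dense in $\mathcal J$. Indeed, if $\pi$ is the projection onto $[-\varepsilon,\varepsilon]$, then $J\circ(I-\pi)$ and $\pi+J\circ(I-\pi)$ are of the respective kinds and lie within $2\varepsilon$ of $J$. Each $\xi_n$ depends continuously on $J$. Therefore the sets
$$\{J:\xi_n>2c/3\text{ for some }n\ge N\},\qquad\{J:\xi_n<c/3\text{ for some }n\ge N\}$$
are open and dense for every $N$. By Baire's theorem, some $J$ belongs to all of them. Its run does not converge, which is a contradiction. □

We turn to sufficient conditions in arbitrary dimension. For $R\ge0$, define
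$$\Lambda_R(n):=\max\Big\{\frac{\lambda^2([n,m])}{\alpha([n,m])}:\ m\ge n,\ (m-n)\,\alpha([n,m))\le R\Big\}.$$
Thus $\Lambda_0(n)=\lambda_n^2/\alpha_n$. For an infinite set $E\subset\mathbb N$, write $n^+:=\min\{m\in E:m\ge n\}$.

**Theorem 3.7.** *In any Hilbert space, a run converges strongly to $p^*$ under each of the following conditions:*

(a) *$\inf_{R\ge0}\sup_{K>0}\operatorname{dens}\{n:\Lambda_R(n)\le K\}=0$;*

(b) *$S$ is strictly pseudocontractive and $\{\lambda_n\}$ has infinite mean;*

(c) *there is an infinite set $E$ such that $\inf_{n\in E}\lambda_n>0$, $\alpha([n,n^+))\to0$ and $\sup_n\lambda([n,n^+))<\infty$.*

*Proof.* Suppose that $x_n\not\to p^*$. By Lemma 3.3(v), there are $\varepsilon,\eta>0$ such that
$$Z:=\{n:\langle p^*,p^*-x_n\rangle>\varepsilon\}$$
has density $3\eta$. By the projection inequality, no weak cluster point along $Z$ belongs to $\Gamma$.

For $M>0$, let $Z'$ be the set of $n$ such that $D([n,m])>M\alpha([n,m])$ for some $m\in W_n$. Cover $Z'\cap W_N$ by disjoint intervals of this kind, always starting at the first uncovered point. They lie in an interval of $\alpha$-weight at most $4$. Hence (3.5) gives $\operatorname{dens}Z'\le C/M$. Fix $M$ such that $\operatorname{dens}Z'\le\eta$. Then $\operatorname{dens}(Z\setminus Z')\ge2\eta$, and
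$$D([n,m])\le M\alpha([n,m])\qquad(n\in Z\setminus Z',\ m\in W_n). \tag{3.12}$$
In each case we find $n_j\in Z\setminus Z'$ and $m_j\ge n_j$ to which Lemma 3.4 applies along a weakly convergent subsequence. This gives a contradiction.

(a) Choose $R$ such that $\operatorname{dens}\{\Lambda_R\le j\}\le\eta$ for all $j$. There are $n_j\ge j$ in $Z\setminus Z'$ with $\Lambda_R(n_j)>j$. Let $I_j=[n_j,m_j']$ attain this maximum. Since
$$\alpha([n_j,m_j'))^2\le R\sup_{n\ge n_j}\alpha_n,$$
we have $\alpha(I_j)\to0$. Thus $I_j\subset W_{n_j}$ for large $j$, and $D(I_j)\to0$ by (3.12). Let $m_j$ minimize $\|Bz_n\|$ on $I_j$. Then
$$\|Bz_{m_j}\|^2\le\frac{CD(I_j)}{\lambda^2(I_j)}\le\frac{CM}{j}.$$
Moreover, the Cauchy–Schwarz inequality, (3.5) and (3.12) give
$$\Big(\sum_{n_j\le n<m_j}\delta_n\Big)^2\le CM(m_j-n_j)\,\alpha([n_j,m_j))\le CMR.$$

(b) Here (3.2) also yields $s_n\|Bz_n\|^2\le CD_n$. Take any $n_j\to\infty$ in $Z\setminus Z'$. Let $I_j$ be the shortest interval starting at $n_j$ with $s(I_j)\ge1$. Then $\lambda(I_j)\le2/\underline\sigma$, so the infinite mean forces $\alpha(I_j)\to0$. Hence $D(I_j)\to0$. An index $m_j$ minimizing $\|Bz_n\|$ on $I_j$ satisfies $\|Bz_{m_j}\|^2\le CD(I_j)\to0$.

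(c) Take any $n_j\to\infty$ in $Z\setminus Z'$ and put $m_j=n_j^+$. Then $D([n_j,m_j])\to0$ by (3.12), and $\|Bz_{m_j}\|\le\delta_{m_j}/\lambda_{m_j}\to0$. □

**Corollary 3.8.** *Let $\mathcal H\ne\{0\}$. Every run with strictly pseudocontractive $S$ converges strongly if and only if $\{\sigma_n\lambda_n\}$ has a mean $\rho\in[0,\infty]$. The limit is $p_\rho$ if $\rho<\infty$, and $p^*$ otherwise. It always belongs to $\Gamma$ if and only if $\rho=\infty$.*

*Proof.* Sufficiency follows from Theorems 3.5 and 3.7(b). Necessity follows from the example $S\equiv-e$ in the proof of Theorem 3.6. □

Fix the weights $\alpha_n$. We call an infinite set $E\subset\mathbb N$ *sufficient in $\mathcal H$* if every run of every schedule with these weights and $\inf_{n\in E}\lambda_n>0$ converges strongly to a point of $\Gamma$.

**Theorem 3.9.** *Let the weights be regular.*

(i) *If $2\le\dim\mathcal H<\infty$, then $E$ is sufficient if and only if $(n^+-n)\alpha_n\to0$.*

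(ii) *If $\dim\mathcal H=\infty$, then $E$ is sufficient if and only if*
$$\lim_{R\to\infty}\operatorname{dens}\big\{n:(n^+-n)\sqrt{\alpha_n}>R\big\}=0. \tag{3.13}$$

*In both cases the limit for a sufficient set is $p^*$. If $\dim\mathcal H=\infty$ and (3.13) fails, there is a run with $\lambda_n=1/2$ on $E$, and with continuous affine $\mathcal A$ and $S$, that does not converge even weakly.*

*Proof.* (i) By regularity, the stated condition is equivalent to $\alpha([n,n^+))\to0$. If it holds, the number of points of $E$ in an interval of fixed positive $\alpha$-weight tends to infinity as the interval moves to infinity. This gives (II). If it fails, choosing $\lambda_n=1/2$ on $E$ and $\lambda_n=\alpha_n$ elsewhere violates (II). Now apply Theorem 3.6.

(ii) Let $Z_R$ be the set in (3.13). Since $|W_n|\ge1/(\kappa\alpha_n)$, we have $[n,n^+]\subset W_n$ for all large $n\notin Z_R$. For these $n$,
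$$(n^+-n)\,\alpha([n,n^+))\le\kappa R^2,\qquad\alpha([n,n^+])\le\kappa(R\sqrt{\alpha_n}+\alpha_n).$$
Thus $\Lambda_{\kappa R^2}(n)\to\infty$ outside $Z_R$. Sufficiency follows from Theorem 3.7(a).

Conversely, suppose that there is $\eta>0$ with $\operatorname{dens}Z_R>\eta$ for every $R$. We construct a problem in which the error gained during long gaps of $E$ is moved into $\ker V$, where $V$ is the linear part of $B$, before each full resolvent step.

**Step 1: the operators.** Choose an orthonormal family $e,g_1,h_1,g_2,h_2,\dots$ with closed span $\mathcal H_0$. Let $U_jh_j=g_j$ and $U_jg_j=-h_j$, and let $U_j$ vanish on $\{g_j,h_j\}^\perp$. For numbers $\omega_j\in(0,1]$ and $b_j\in(0,2^{-j}]$ to be chosen, put
$$U=\sum_j\omega_jU_j,\qquad b=\sum_jb_jg_j,\qquad VX=\langle X,b\rangle e-\langle X,e\rangle b.$$
The operators $U$ and $V$ are bounded and skew-adjoint. Take
$$\mathcal Ax=U(x+e),\qquad Sx=x-V(x+e),\qquad\sigma_n\equiv\sigma\in(0,1].$$
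Then $\Gamma=-e+\mathcal H_0^\perp$ and $p^*=-e$. The vectors $X_n=x_n+e$ lie in the unit ball of $\mathcal H_0$ and satisfy
$$X_{n+1}=(I+Q_{\lambda_n})^*(I+U)^{-1}\big((1-\alpha_n)X_n+\alpha_ne\big),\qquad Q_\lambda:=\sigma\lambda V(I-\lambda V)^{-1}.$$

Let $W$ be a window. For test vectors $Y_n$ of norm at most $2$, defined for $n\in W$ and $n=1+\max W$, put
$$\mathcal E_n:=Y_{n+1}-Y_n+Q_{\lambda_n}Y_{n+1}+UY_n.$$
We have $(I-U)^{-1}(I+Q_{\lambda_n})Y_{n+1}=Y_n+(I-U)^{-1}\mathcal E_n$ and $\|(I-U)^{-1}\|\le1$. Hence
$$\langle X_{n+1},Y_{n+1}\rangle\ge(1-\alpha_n)\langle X_n,Y_n\rangle+\alpha_n\langle e,Y_n\rangle-\|\mathcal E_n\|.$$
Summation gives
$$8\sup_{n\ge\min W}\|X_n\|\ge\sum_{n\in W}\alpha_n\langle e,Y_n\rangle-\sum_{n\in W}\|\mathcal E_n\|. \tag{3.14}$$
We shall make the right side uniformly positive on a sequence of windows $W^j$ tending to infinity. Outside these windows, set $\lambda_n=1/2$.

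**Step 2: two auxiliary vectors.** Suppose that $b_i,\omega_i,W^i$ have been chosen for $i<j$. Put
$$b_j=2^{-j}\Big(1+\sum_{i<j}|W^i|\Big)^{-1},\qquad U'=\sum_{i<j}\omega_iU_i.$$
Define $V'$ and $Q'_\lambda$ like $V$ and $Q_\lambda$, with $b$ replaced by $\sum_{i\le j}b_ig_i$.

The operator $Q'_{1/2}+U'$ maps the finite-dimensional space
$$\mathcal F=\operatorname{span}\{e,g_1,h_1,\dots,g_{j-1},h_{j-1},g_j\}$$
into itself, and it is injective there. Indeed,
$$\langle(Q'_{1/2}+U')Y,Y\rangle=-\frac\sigma4\big\|V'(I-V'/2)^{-1}Y\big\|^2.$$
Thus a vector $Y\in\mathcal F$ in its kernel satisfies $V'Y=0$ and $U'Y=0$. The second equation places $Y$ in $\operatorname{span}\{e,g_j\}$, and the first then gives $Y=0$.

Consequently there are $Y'\in\mathcal F$ and $Y''\in\operatorname{span}\{g_i,h_i:i<j\}$ such that
$$(Q'_{1/2}+U')Y'=-g_j,\qquad U'Y''=b_j^{-1}\sum_{i<j}b_ig_i. \tag{3.15}$$
In the next two steps, the constants in $O(\cdot)$ depend only on the data chosen so far.

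**Step 3: the schedule on $W^j$.** Take a large $R$, and then a late window $W=W^j$ with $\alpha(Z_R\cap W)>\eta$. Leave at least $j$ indices between it and the preceding window. Put
$$\underline\alpha=\min_{n\in W}\alpha_n,\qquad m=\big\lfloor R/\sqrt{\kappa\underline\alpha}\big\rfloor,\qquad\omega=\omega_j=\sqrt2\,\pi/m.$$
For each $n\in Z_R\cap W$, the block $[n,n+m)$ misses $E$. Cover $Z_R\cap W$ by disjoint blocks of this form, always starting at the first uncovered point. Discard the last block if it leaves $W$. The remaining blocks have total length at least $\eta/(\kappa\underline\alpha)-m$.

Set $\lambda_n=\omega/(\sigma b_j)$ on these blocks, and $\lambda_n=1/2$ on the rest of $W$. For a sufficiently late window, $\omega\le1$ and all these parameters are at most $1/2$.

**Step 4: the test vectors.** Let
$$\zeta(t)=\sin^2(t/\sqrt2),\qquad \Psi(t)=\zeta(t)e-\dot\zeta(t)g_j+(1-\zeta(t))h_j.$$
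Then $\|\Psi(t)\|=1$ and $\Psi(0)=\Psi(m\omega)=h_j$. Using $\ddot\zeta=1-2\zeta$ and (3.15), we find
$$\dot\Psi+b_j^{-1}V'\Psi+U_j\Psi+\zeta\,U'Y''=0. \tag{3.16}$$
On a block starting at $n_0$, define
$$Y_n=\Psi(t)+\omega\zeta(t)Y'',\qquad t=\omega(n-n_0).$$
At all other indices, define $Y_n=h_j+\omega Y'$. These vectors have norm at most $2$ when $\omega$ is small, and $UY_n=(U'+\omega U_j)Y_n$.

First compute $\mathcal E_n$ with $Q'$ in place of $Q$. Within a block, $Q'_{\lambda_n}=\omega b_j^{-1}V'+O(\omega^2)$, so Taylor's formula and (3.16) give $\mathcal E_n=O(\omega^2)$. Between blocks, $V'h_j=0$ and (3.15) give $\mathcal E_n=\omega^2U_jY'$. At the two ends of a block the definitions of $Y_n$ agree up to $O(\omega)$, so each block adds an error $O(\omega)$.

There are at most $|W|/m$ blocks, and $|W|\le2/\underline\alpha$. Hence the total error is
$$O(|W|/m^2)=O(R^{-2}).$$
The resolvent identity gives $\|Q_\lambda-Q'_\lambda\|\le\sum_{i>j}b_i\le2^{-j}/|W|$, whatever windows are chosen later. Therefore
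$$\sum_{n\in W}\|\mathcal E_n\|\le O(R^{-2})+2^{1-j}. \tag{3.17}$$

On each block, the numbers $\langle e,Y_n\rangle$ are nonnegative and have sum $\sum_{k=0}^{m-1}\sin^2(\pi k/m)=m/2$. Elsewhere they are $O(\omega)$. Thus
$$\sum_{n\in W}\alpha_n\langle e,Y_n\rangle\ge\frac{\eta}{2\kappa}-\frac{m\underline\alpha}{2}-O(\omega). \tag{3.18}$$
For fixed $R$, both $m\underline\alpha$ and $\omega$ tend to zero as the window moves to infinity. Choosing first $R$ and then $W^j$, we obtain from (3.14), (3.17) and (3.18)
$$8\sup_{n\ge\min W^j}\|X_n\|\ge\frac{\eta}{4\kappa}-2^{1-j}.$$
This completes the induction and shows that $x_n\not\to p^*$.

Finally, $\lambda_n=1/2$ on arbitrarily long intervals tending to infinity. By Lemma 3.3(ii), both $\delta_n$ and $Bz_n$ tend to zero along a subsequence. A weak limit of the run would therefore lie in $\Gamma\cap\mathcal H_0=\{p^*\}$. Lemma 3.3(v) would then give $x_n\to p^*$, which we have excluded. □

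## 4. Applications

### 4.1. Decreasing resolvent parameters

**Corollary 4.1.** *Let $\dim\mathcal H\ge2$, possibly infinite. If the weights are regular and $\{\lambda_n\}$ is nonincreasing, all conclusions of Theorem 3.6 hold in the norm topology.*

*In particular, let $\alpha_n=(n+1)^{-a}$, $\lambda_n=(n+1)^{-b}$ and $\sigma_n\equiv\sigma$, where $0<a\le1$ and $b\ge0$. Then the method behaves as follows.*

| Range of $b$ | Behaviour |
|---|---|
| $b<a/2$ | every run converges to $P_\Gamma0$ |
| $a/2\le b<a$ | some run does not converge |
| $b=a$ | every run converges to $p_\sigma$ |
| $b>a$ | every run converges to $P_\Omega0$ |

*Proof.* We have $\lambda^2(W_n)\le\lambda_n^2|W_n|\le2\kappa\lambda_n^2/\alpha_n$. Hence (II) implies $\Lambda_0(n)\to\infty$, and Theorem 3.7(a) applies. The other assertions follow from Theorems 3.5 and 3.6. □

In the divergent example (3.11), the operator $\mathcal A$ is a subdifferential. Thus the second row already occurs for convex minimization in the plane with an affine pseudocontractive constraint.

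### 4.2. Full resolvent steps at sparse indices

**Corollary 4.2.** *Let $\alpha_n=1/(n+1)$ and $E=\{\lfloor k^r\rfloor:k\ge1\}$, where $r\ge1$.*

(i) *In finite dimensions, $E$ is sufficient for every $r$.*

(ii) *In infinite dimensions, $E$ is sufficient if and only if $r\le2$.*

(iii) *If $\lambda_n=1/2$ on $E$ and $\lambda_n=0$ elsewhere, every run converges strongly to $p^*$, for every $r$ and in every Hilbert space.*

*Proof.* We have $n^+-n=O(n^{1-1/r})$. This gives (i), since the sufficiency proof in Theorem 3.9(i) also covers dimension one. It gives (3.13) when $r\le2$, and it gives (iii) by Theorem 3.7(c). If $r>2$, then for each $R$ the first half of every sufficiently late gap of $E$ lies in $Z_R$. The union of these halves has positive density, so (3.13) fails. □

For $r>2$, the divergent schedule of Theorem 3.9 dominates the schedule in (iii) term by term. In infinite dimensions, therefore, enlarging the resolvent parameters can destroy the guarantee of convergence to a common solution. By Theorem 3.6, this cannot happen in finite dimension at least two.

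**Remark 4.3.** Our results relate to earlier work as follows.

(i) Theorem 3.6 shows that [1, Theorem 3.7] needs an additional hypothesis. It identifies the weakest such hypothesis on the schedule in finite dimension at least two.

(ii) The quadratic scale is due to [5] for the proximal point method and appears in [16] for viscosity iterations. For Algorithm 3.2, the condition $\alpha_n/\lambda_n^2\to0$, even with exceptions of density zero, is covered by the case $R=0$ of Theorem 3.7(a). Positive values of $R$ go further. In Corollary 4.2 with $r=2$, the parameters are restricted only on a set of finite total $\alpha$-weight and are arbitrary elsewhere.

(iii) Limits of the form (3.8) are known for nonexpansive schemes whose parameter ratios converge [7]. Theorem 3.5 needs only a mean, and Corollary 3.8 shows that a mean is necessary. Cominetti, Peypouquet and Sorin [8] showed that a Tikhonov regularized flow can diverge for a suitably irregular parameter. Our planar construction applies to every schedule outside (I) and (II), including power laws.

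(iv) The use of the Cauchy–Schwarz inequality across long gaps goes back at least to Tseng's quasi-cyclic control [11]. At the endpoint $r=2$, it gives here only a bounded path length, and Lemma 3.4 supplies the missing step. The three-dimensional mechanism in (3.15) and (3.16) was suggested by population transfer and dark states in three-level quantum systems [3].

## 5. Conclusion

Under Assumption 3.1, we determined all schedules for which the inertial proximal and contraction method always converges in three settings: finite dimension at least two, strict pseudocontractions in any nonzero Hilbert space, and regular weights with nonincreasing resolvent parameters in any dimension at least two. For regular weights we also determined how rarely a full resolvent step may occur when the other resolvent parameters are arbitrary. The permitted waiting time changes from $o(\alpha_n^{-1})$ in finite dimensions to $O(\alpha_n^{-1/2})$, in the density sense of (3.13), in infinite dimensions. A criterion for each individual irregular schedule, with a general pseudocontraction in infinite dimensions, is not obtained here.
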